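# On Flow and Duality Converses for Secure Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen both converse results of Liu, Ong, Sadeghi, Aboutorab and Sharififar (2021) for secure index coding. Encoding is deterministic, decoding and secrecy are exact, and each of the $n$ messages is requested. First, we replace their acyclic chains by fractional flows. The resulting upper bound on the symmetric secure capacity is never looser than theirs and can be tighter by a factor of at least $n/4$. It falls below $1/2$ exactly when the capacity does, and this can be tested in polynomial time. Second, we improve their lower bound on securely achievable rates through a dual problem, by a factor as large as $n-1$. In its multi-letter form, the new lower bound equals the infimum of the achievable rates whenever some linear secure code leaves every party unable to recover all messages even after being given one of its prohibited messages.

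## I. Introduction

In index coding [1], [2], one broadcast must serve several receivers, each of which already holds some of the messages. Secrecy against an eavesdropper was studied in [3]–[5], and secrecy against the receivers themselves in [3], [6].

Liu *et al.* [7] allowed both kinds of constraints and proved two converse theorems. The first is the secure basic acyclic chain (S-BAC) upper bound on the symmetric secure capacity $C$, which adapts the chains of [8], [9]. The second is a lower bound $R\ge 1/(n-|S|)$ on every securely achievable rate, where $S$ is a suitably ordered set of prohibited messages.

We improve both theorems and give matching codes. After fixing the model in Section II, we proceed as follows.

- Section III develops the *secure acyclic flow* (S-AF) bound. It contains the S-BAC bound and can be tighter by a factor linear in $n$.
- Section IV shows that the S-AF bound decides whether $C\ge 1/2$, for arbitrary security constraints, provided every message is requested. Without security, this question was settled in [10], [11]. The S-BAC bound does not decide it. We also show that the S-AF bound equals $C$ on a family of problems built from arbitrary hypergraphs.
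- Section V exchanges decoding and security constraints. The lower bound of [7] becomes the acyclic-set bound of the resulting dual problem, and we replace it by stronger bounds. The strongest is exact whenever a linear secure code with a slack property exists.

Like the S-BAC bound, the S-AF bound is an explicit consequence of the secure polymatroidal (S-PM) bound [6], [7], a linear program with $2^n$ variables. The results of Section IV therefore also give cases in which that program is conclusive. We do not claim to subsume the more elaborate non-secure chains of [8], [9].

Several tools come from earlier work. Lemma 2 and the duality step in Appendix B adapt results on database query sizes by Im *et al.* [12], which build on [13]. Polymatroid duality is standard (see, e.g., [14]), and dual codes were used for index coding security in [3]. Appendix C uses translates of one good set, as in [15], and recycles randomness in the spirit of bits-back coding [16]. A related maximal-disclosure problem, with randomized encoding and no receivers, is studied in [17].

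We write $[n]=\{1,\dots,n\}$ and $S^c=[n]\setminus S$. For a set function $g$, put $g(S|T)=g(S\cup T)-g(T)$. We often omit braces around singletons. Logarithms are binary.

## II. System Model and Preliminaries

### A. System Model and Problem Setup

There are $n\ge2$ messages of $t\ge1$ bits each, and $X=(X_1,\dots,X_n)$ is uniform on $\Omega_t=(\mathbb F_2^t)^n$. Party $i\in[m]$ knows the messages in $A_i$ and requests those in $W_i\subseteq A_i^c$. Its interfering set is $B_i=(A_i\cup W_i)^c$, and its prohibited set is $P_i\subseteq B_i$. It is a *receiver* if $W_i\neq\emptyset$ and an *eavesdropper* otherwise.

We assume throughout that every message is requested by some receiver. The proof of the chain bound in [7] also uses this for the messages on the chain.

A $(t,M)$ code is a surjection $\phi:\Omega_t\to[M]$, with codeword $Y=\phi(X)$. It is *valid* if, for all $i$ and all $j\in P_i$,

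$$H(X_{W_i}|Y,X_{A_i})=0,\qquad I(X_j;Y|X_{A_i})=0. \tag{1}$$

Its rate $R=t/\log M$ is then *securely achievable*. Let $C$ and $R_{\min}$ be the supremum and infimum of these rates, with $C=0$ if there are none. "Linear" means linear over $\mathbb F_2$.

Let $\bar A_i$ be the smallest superset of $A_i$ such that $A_k\subseteq\bar A_i$ implies $W_k\subseteq\bar A_i$. Under a valid code, $X_{\bar A_i}$ is a function of $(Y,X_{A_i})$. We assume $P_i\cap\bar A_i=\emptyset$, since otherwise $C=0$.

We record the constraints as *decoding pairs* and *security pairs*:

$$\mathcal D=\{(w,A_i^c\setminus w):i\in[m],\,w\in W_i\},\qquad \mathcal S=\{(j,\bar A_i^c\setminus j):i\in[m],\,j\in P_i\}.$$

### B. Existing Results

A *profile* is a monotone submodular function $g$ on the subsets of $[n]$ with $g(\emptyset)=0$, $g(v)\le1$ for all $v$, and

$$g(w|Z)=1\ \text{ for }(w,Z)\in\mathcal D,\qquad g(j|Z)=0\ \text{ for }(j,Z)\in\mathcal S. \tag{2}$$

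In particular, $g(w)=1$ for every requested $w$. Let $\beta_{\rm PM}$ be the minimum of $g([n])$ over profiles, or $\infty$ if there are none.

**Proposition 1** (S-PM bound [6], [7], rescaled). *Every securely achievable rate satisfies $1/R\ge\beta_{\rm PM}$.*

Indeed, take $g(S)=H(Y|X_{S^c})/t$. For $j\notin S$,
$$g(j|S)=1-H(X_j|Y,X_{(S\cup j)^c})/t.$$
This quantity lies in $[0,1]$, is nonincreasing in $S$, and satisfies (2). Also $g([n])\le1/R$.

To state the two theorems of [7], let $\sim$ be the equivalence relation generated by
$$T\cup B_i\sim T\cup(B_i\setminus j),\qquad T\subseteq B_i^c,\ j\in P_i.$$
For $S\subseteq S'$, let $h_{\rm MAIS}(S,S')$ be the greatest length of a sequence of decoding pairs $(w_p,Z_p)$ with $w_p\in S'$ and $S\cup\{w_1,\dots,w_{p-1}\}\subseteq Z_p$.

Now consider sequences $S_1,S_2,\dots$ in which each step is an equivalence or an inclusion $S_q\subseteq S_{q+1}$. The *height* $h(S_1)$ is the supremum, over these sequences, of the sum of $h_{\rm MAIS}(S_q,S_{q+1})$ over the inclusion steps.

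**Proposition 2** (S-BAC bound [7, Theorem 1]). *If $\{i_1,i_{k+1}\}\sim S$ and $h_{\rm MAIS}(\emptyset,S)=2$, then the chain $i_1,\dots,i_{k+1}$ gives*

$$C\le\frac{k}{1+k+\sum_{p\in[k]}h(\{i_p,i_{p+1}\})}. \tag{3}$$

We write $C_{\rm S\text{-}BAC}$ for the best of these bounds.

**Proposition 3** ([7, Theorem 2]). *Let $S=\{i_1,\dots,i_k\}$. Suppose that for each $p$ some party $j$ has $i_p\in P_j$ and $\{i_1,\dots,i_{p-1}\}\subseteq\bar A_j$. Then every securely achievable rate satisfies $R\ge1/(n-|S|)$.*

## III. Secure Acyclic Flow Bound

The statements about profiles in this section hold for any two lists of pairs $(\mathcal D,\mathcal S)$. A message counts as requested if it is the first entry of a pair in $\mathcal D$. We use this generality in Section V.

Let $\operatorname{cl}$ be the smallest closure operator on $[n]$ such that

1. $j\in\operatorname{cl}(Z)$ for every $(j,Z)\in\mathcal S$;
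2. $v\in\operatorname{cl}(w)$ whenever $w$ is requested and $w\in\operatorname{cl}(v)$.

A *tower over $E$* of length $h\ge0$ is a sequence of decoding pairs $(w_1,Z_1),\dots,(w_h,Z_h)$, repetitions allowed, such that
$$E\cup\{w_1,\dots,w_{p-1}\}\subseteq\operatorname{cl}(Z_p),\qquad p\in[h].$$
A *tower in $Q$* is a tower over $\emptyset$ whose messages $w_p$ all lie in $Q$.

**Lemma 1.** *Every profile satisfies $g(\operatorname{cl}(S))=g(S)$. For a tower over $E$, it satisfies $g(E\cup\{w_1,\dots,w_h\})\ge g(E)+h$.*

*Proof.* By submodularity, $S\mapsto\{v:g(v|S)=0\}$ is a closure operator that preserves $g$. It has property 1 by (2). If $w$ is requested and $g(w|v)=0$, then $g(\{v,w\})=g(v)\le1=g(w)$, so it has property 2. It therefore contains $\operatorname{cl}$, which proves the first claim. For the second, sum over $p$ the inequality
$$g(w_p|E\cup\{w_1,\dots,w_{p-1}\})\ge g(w_p|\operatorname{cl}(Z_p))=g(w_p|Z_p)=1.\qquad\blacksquare$$

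An *arc* is a pair $(u,E)$ with $u\in E$. It *enters* a set $U$ if $u\notin U$ and $E\cap U\ne\emptyset$.

Fix messages $s_0,\dots,s_k$ and put $Q_p=\operatorname{cl}\{s_0,\dots,s_p\}$. A *flow* for this sequence is a finite family of arcs $(u_e,E_e)$ with weights $\lambda_e\ge0$ such that

$$\sum_{e\text{ enters }U}\lambda_e\ge1\qquad\text{whenever }p\in[k]\text{ and }s_p\in U\subseteq Q_{p-1}^c. \tag{4}$$

The same weights serve all $k$ destinations. The next lemma shows that they are paid for only once.

**Lemma 2.** *Every profile and every flow satisfy $g(Q_k|Q_0)\le\sum_e\lambda_e\,g(E_e|u_e)$.*

*Proof.* Fix $p\in[k]$ and define
$$\pi(S)=g(S|Q_{p-1})-g(S|Q_p)=g(Q_p|Q_{p-1})-g(Q_p|Q_{p-1}\cup S).$$
This function is nondecreasing and vanishes on subsets of $Q_{p-1}$. By Lemma 1, $\pi(s_p)=g(Q_p|Q_{p-1})$.

For $0\le\theta<\pi(s_p)$, condition (4) applies to $U_\theta=\{v:\pi(v)>\theta\}$. Arc $e$ can enter $U_\theta$ only if $\pi(u_e)\le\theta<\pi(E_e)$. Integrating (4) over $\theta$ gives
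$$
\begin{aligned}
g(Q_p|Q_{p-1})&\le\sum_e\lambda_e\big(\pi(E_e)-\pi(u_e)\big)\\
&=\sum_e\lambda_e\big(g(E_e|Q_{p-1}\cup u_e)-g(E_e|Q_p\cup u_e)\big).
\end{aligned}
$$
Both sides telescope when summed over $p$. Finally, $g(E_e|Q_0\cup u_e)\le g(E_e|u_e)$ and $g(E_e|Q_k\cup u_e)\ge0$. $\blacksquare$

**Definition 1.** *Certificates* are the triples $(E;a,b)$ obtained by finitely many uses of the following rules.

- **(C1)** If there is a tower of length $h$ over $E$, then $(E;1,1+h)$ is a certificate.
- **(C2)** For any messages $u,v$, the triple $(\{u,v\};0,-1)$ is a certificate.
- **(C3)** Take a flow for $s_0,\dots,s_k$ in which each $u_e$ is requested and each $E_e$ has a certificate $(E_e;a_e,b_e)$. Then $(Q_k;\sum_e\lambda_ea_e,\sum_e\lambda_eb_e)$ is a certificate.

The empty tower gives $([n];1,1)$, and the empty flow gives $(\operatorname{cl}(v);0,0)$.

Two certificates $(E;a,b)$ and $(E';a',b')$ whose sets share a requested message $u$ can be *glued* into
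$$(\operatorname{cl}(E\cup E');\,a+a',\,b+b').$$
To do so, list $E\cup E'$ starting from $u$, and apply (C3) to the arcs $(u,E)$ and $(u,E')$ with unit weights.

**Theorem 1** (Secure Acyclic Flow Bound). *Let $(Q;a,b)$ be a certificate, and suppose there is a tower of length $\rho$ in $Q$. Then*

$$a\ell\ge b+\rho-1 \tag{5}$$

*holds with $\ell=g([n])$ for every profile $g$.*

*Let $\beta_{\rm AF}$ be the least $\ell\ge0$ satisfying all inequalities (5), or $\infty$ if there is none. Then $\beta_{\rm AF}\le\beta_{\rm PM}$, and so*
$$C\le C_{\rm S\text{-}AF}\doteq1/\beta_{\rm AF}.$$

*Proof.* We show by induction that every certificate $(E;a,b)$ satisfies $g(E)\le1+a\ell-b$. For (C1) this is Lemma 1, and for (C2) it is $g(\{u,v\})\le2$. For (C3), we have $g(Q_0)\le1$ and $g(u_e)=1$, so Lemma 2 gives
$$g(Q_k)\le1+\sum_e\lambda_e(g(E_e)-1)\le1+\sum_e\lambda_e(a_e\ell-b_e).$$
Lemma 1 also gives $g(Q)\ge\rho$, which proves (5). Proposition 1 completes the proof. $\blacksquare$

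**Proposition 4.** *Every problem satisfies $C_{\rm S\text{-}AF}\le C_{\rm S\text{-}BAC}$.*

The proof, in Appendix A, recovers (3) from a path with unit weights and $\rho=2$.

To compare the two bounds in examples, we use one observation. If all edges of a chain have height at most $1$ and some edge has height $0$, then the right side of (3) is at least $1/2$.

**Example 1.** Take $n=2k$ messages $1,\dots,k,1',\dots,k'$, with $k\ge3$. For each $p\in[k]$ there are three parties:

- a receiver requesting $p$, with interfering set $\{1',\dots,(p-1)'\}$;
- a receiver requesting $p'$, with no interference;
- an eavesdropper with interfering set $\{p,p'\}$ and prohibited set $\{p'\}$.

Here $p'\in\operatorname{cl}(p)$, and hence $p\in\operatorname{cl}(p')$. Thus $1,\dots,k$ form a tower, and $([n];1,1)$ gives $C_{\rm S\text{-}AF}\le1/k$. The code $(X_p+X_{p'})_{p\in[k]}$ is valid, so
$$C=C_{\rm S\text{-}AF}=2/n.$$

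On the other hand, $\sim$ never changes the unprimed part of a set. In every decoding pair $(w,Z)$ with $Z\ne\emptyset$, the message $w$ is unprimed and all of $Z$ is primed. Hence every edge has height at most $1$, and an edge containing an unprimed message has height $0$. The end condition of Proposition 2 forces one end of any chain to be unprimed. Therefore $C_{\rm S\text{-}BAC}\ge1/2$, a loss of a factor at least $n/4$.

## IV. Tightness of the Flow Bound

We use the usual subspace description of linear codes. For subspaces $L_j$, write $L_Z=\sum_{j\in Z}L_j$.

**Lemma 3.** *Let $\mathbb F$ be a finite field of characteristic $2$, and let $L_1,\dots,L_n\subseteq\mathbb F^d$ have dimension $\tau$. Suppose $L_w\cap L_Z=0$ for $(w,Z)\in\mathcal D$ and $L_j\subseteq L_Z$ for $(j,Z)\in\mathcal S$. Then some valid linear code has rate at least $\tau/d$.*

*Proof.* Identify the alphabet of $X_j$ with $L_j$ and send $Y=\sum_jX_j$. A receiver subtracts its side information and recovers $X_w$ by reducing modulo $L_Z$.

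For $j\in P_i$, given $(X_{A_i},X_j)$, the codeword is uniform on a coset of $L_{A_i^c\setminus j}$. This subspace contains $L_j$, so the coset does not depend on $X_j$. $\blacksquare$

The following *merging test* starts from the partition of $[n]$ into singletons and applies two rules for as long as possible.

- **(M1)** If $(w,Z)\in\mathcal D$ and $Z$ meets two classes, merge them.
- **(M2)** If $(j,Z)\in\mathcal S$ and $Z$ is a nonempty subset of a class not containing $j$, merge that class with the class of $j$.

The test *fails* if some security pair has $Z=\emptyset$, or if some decoding pair $(w,Z)$ ends with $w$ in the class of an element of $Z$. Otherwise it *passes*. There are at most $n-1$ merges. Rule (M1) alone produces the alignment sets of [10], [11].

**Theorem 2.** *Suppose every message is requested. If the test passes, some valid linear code has rate at least $1/2$. If it fails, then*
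$$C\le C_{\rm S\text{-}AF}\le\frac{n-1}{2n-1}.$$
*Thus $C\ge1/2$ if and only if $C_{\rm S\text{-}AF}\ge1/2$, and this is decidable in time polynomial in $n$ and $m$.*

*Proof.* Suppose the test passes. Over a large enough field, assign distinct lines of $\mathbb F^2$ to the final classes, and let $L_j$ be the line of the class of $j$.

For a decoding pair, $L_Z$ is zero or a line different from $L_w$. For a security pair, either $Z$ meets two classes and $L_Z=\mathbb F^2$, or $Z$ is a nonempty subset of the class of $j$. Lemma 3 applies.

For the converse, we maintain the following invariant: each class $K$ lies in a closed set $Q$ that has a certificate $(Q;a,2a)$ with $a\le|K|-1$. Initially, use $(\operatorname{cl}(v);0,0)$. Suppose $K$ and $K'$ merge, with certificates $(Q;a,2a)$ and $(Q';a',2a')$.

- Under (M1), choose $u\in Z\cap K$ and $v\in Z\cap K'$. Rule (C1) gives $(\{u,v\};1,2)$. Gluing all three certificates gives the parameter $a+a'+1\le|K\cup K'|-1$.
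- Under (M2), say $Z\subseteq K$ and $j\in K'$. Since $Q$ is closed, $j\in Q\cap Q'$. Gluing gives the parameter $a+a'$.

Now suppose $(w,Z)\in\mathcal D$, and $w$ shares a class with some $v\in Z$. Then $v,w$ form a tower in the corresponding $Q$. Inequality (5) reads $a\ell\ge2a+1$ with $a\le n-1$, so $\beta_{\rm AF}\ge2+1/(n-1)$.

Finally, if $(j,\emptyset)\in\mathcal S$, then $j,j$ form a tower in $\operatorname{cl}(j)$. Inequality (5) reads $0\ge1$, so $\beta_{\rm AF}=\infty$. $\blacksquare$

The flow bound also gives exact capacities away from $1/2$. Choose a finite set $V$, nonempty subsets $E_1,\dots,E_k$, positive integers $h_1,\dots,h_k$, a set $T\subseteq V$, and an integer $2\le\rho\le|T|$.

The associated *hypergraph problem* has message set $V\sqcup W_0\sqcup\dots\sqcup W_k$, where $|W_0|=\rho$ and $|W_e|=h_e$. Its parties are:

- for each $v\in V$, a receiver requesting $v$, with no interference;
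- a receiver requesting $W_0$, with no interference;
- for each $e\in[k]$, a receiver requesting $W_e$, with interfering set $E_e$;
- for each $j\in W_0$, an eavesdropper with interfering set $T\cup j$ and prohibited set $\{j\}$.

**Theorem 3.** *Every hypergraph problem has $C=C_{\rm S\text{-}AF}$.*

The proof is in Appendix B.

**Example 2.** Take $V=T=[4]$ and $\rho=2$. Let $E_1,E_2,E_3$ be the three triples containing $1$, with every $h_e=1$. The arcs $(1,E_e)$, each of weight $1/2$, form a flow for $1,2,3,4$. This gives the certificate $(\operatorname{cl}(V);3/2,3)$. Since $W_0$ is a tower in $\operatorname{cl}(V)$, we obtain $C\le3/8$.

For achievability, take independent vectors $f_1,f_2,e_1,\dots,e_4\in\mathbb F_2^8$ and set $L_v=\langle f_1,f_2,e_v\rangle$. Split the six-dimensional space $L_V$ between the two messages of $W_0$. Give the message of $W_e$ a complement of the five-dimensional space $L_{E_e}$. Lemma 3 gives $C=3/8$.

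The chain bound misses this conflict. The relation $\sim$ only adds or removes messages of $W_0$, and only in sets containing $V$. Edges inside $V$ therefore have height at most $1$, and all other edges have height $0$. One end of any chain must lie outside $V$, so $C_{\rm S\text{-}BAC}\ge1/2$.

## V. A Dual Lower Bound on Securely Achievable Rates

Define the *dual problem* by the lists
$$\mathcal D^\perp=\{(j,\bar A_i):i\in[m],\,j\in P_i\},\qquad\mathcal S^\perp=\{(w,A_i):i\in[m],\,w\in W_i\}.$$
Prohibited messages become requested, and side information becomes interference. Let $\beta^\perp_{\rm PM}$ and $\beta^\perp_{\rm AF}$ be the bounds computed from these lists.

**Lemma 4.** *The map $g^\perp(S)=|S|+g(S^c)-g([n])$ is a bijection from profiles to dual profiles, and $g^\perp([n])=n-g([n])$.*

*Proof.* The map is an involution on set functions that vanish at $\emptyset$. For $j\notin S$,
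$$g^\perp(j|S)=1-g(j|(S\cup j)^c).$$
So the increments of $g^\perp$ lie in $[0,1]$ and are nonincreasing in $S$ exactly when those of $g$ are. The same identity exchanges the two conditions in (2). $\blacksquare$

Lemma 4 bounds $H(Y)$ from above. To bound $\log M$, which may be larger, we examine each codeword separately.

Call a nonempty set $F\subseteq\Omega_t$ *admissible* if a uniform vector $\tilde X\in F$ satisfies
$$H(\tilde X_w|\tilde X_{A_i})=0\quad(w\in W_i),\qquad H(\tilde X_j|\tilde X_{A_i})=t\quad(j\in P_i)$$
for all $i$. Admissibility is preserved by permuting the alphabet of each message separately. It is also preserved by products, where blocks are concatenated message by message. Define
$$\sigma=\inf\Big\{\frac{\log|F|}{t}:t\ge1,\ F\subseteq\Omega_t\text{ admissible}\Big\}.$$

**Theorem 4.** *Every securely achievable rate $R$, and every set $S$ as in Proposition 3, satisfy*
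$$\frac1R\le n-\sigma\le n-\beta^\perp_{\rm PM}\le n-\beta^\perp_{\rm AF}\le n-|S|.$$

*Proof.* Each condition in (1) says that an average over $y$ of the quantities $H(X_j|X_{A_i},Y=y)\in[0,t]$ equals $0$ or $t$. Every codeword has positive probability. Hence a code is valid if and only if all its fibers $\phi^{-1}(y)$ are admissible. The fibers partition $\Omega_t$, so $M\,2^{t\sigma}\le2^{tn}$. This is the first inequality.

For admissible $F$, put $f(T)=H(\tilde X_T)/t$. Since $\tilde X_{\bar A_i}$ is a function of $\tilde X_{A_i}$, the function $f$ is a dual profile. Its total is $f([n])=\log|F|/t$, which proves the second inequality.

The third is Theorem 1 for the dual lists. Finally, $S$ is a tower of the dual problem, so the certificate $([n];1,1)$ gives $\beta^\perp_{\rm AF}\ge|S|$. $\blacksquare$

In the next two examples, each message is requested by a receiver who knows all the others.

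**Example 3.** For each $v\ne1$, an eavesdropper knows everything except $\{1,v\}$ and is prohibited from learning message $1$. Proposition 3 gives only $R\ge1/(n-1)$.

Here $\operatorname{cl}(1)=[n]$, so every profile has $g([n])=1$. Lemma 4 gives $\beta^\perp_{\rm PM}=n-1$, and Theorem 4 gives $R\ge1$. Sending the sum of the messages attains this rate.

**Example 4.** Take five messages indexed modulo $5$. Eavesdropper $i$ knows $\{i-1,i+1\}$ and is prohibited from learning $i$. Proposition 3 gives $R\ge1/3$.

In the dual, glue $(\{1,3\};1,2)$ and $(\{3,5\};1,2)$, and use the tower $5,1$. This gives $\beta^\perp_{\rm AF}\ge5/2$, so $R\ge2/5$.

To attain this rate, place an independent bit on each diagonal of a pentagon, and let $\tilde X_i$ be the two bits at vertex $i$. This defines an admissible five-dimensional subspace of $\Omega_2$. Its cosets are the fibers of a valid code, so $R_{\min}=2/5$.

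We now show when the first inequality of Theorem 4 is sharp. A valid linear code *has slack* if, for every $i$ and $j\in P_i$, the triple $(Y,X_{A_i},X_j)$ does not determine all of $X$.

**Theorem 5.**

*(a) If a valid linear code exists, then $n-2\sigma\le1/R_{\min}\le n-\sigma$.*

*(b) If a valid linear code with slack exists, then*
$$R_{\min}=\frac1{n-\sigma}.$$

The linear code in the hypothesis may have any rate, and $R_{\min}$ ranges over nonlinear codes as well. The difficulty is that a small admissible set need not tile the message space. Appendix C overcomes this with codes that are deterministic and satisfy (1) exactly.

**Remark 1.** Let $\alpha=\max\{|A_i|:P_i\ne\emptyset\}$. A valid linear code with $1/R<n-\alpha-1$ has slack, because its kernel has dimension greater than $(\alpha+1)t$. In particular, part (b) applies whenever every receiver knows at least $\alpha+2$ messages: take as kernel a Reed–Solomon code of length $n$ and dimension $\alpha+2$ over $\mathbb F_{2^t}$.

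**Remark 2.** The quantity $\sigma$ is an infimum over all block lengths, and we give no algorithm for it. We leave open whether the formula in (b) holds for every feasible problem.

## Appendix A: Proof of Proposition 4

For $j\in P_i$ we have $\bar A_i^c\setminus j\subseteq B_i\setminus j$, and hence $j\in\operatorname{cl}(B_i\setminus j)$. Equivalent sets therefore have equal closures.

It follows that closures are nondecreasing along any sequence $S_1,S_2,\dots$ in the definition of $h(S_1)$. Concatenate the decoding pairs counted in its inclusion steps. If $(w,Z)$ is counted in the step from $S_q$, then $Z$ contains $S_q$ and the messages counted earlier in that step. So $\operatorname{cl}(Z)$ contains $S_1$ and all messages counted so far. The concatenation is thus a tower over $S_1$.

Each edge $E$ of a chain consequently has a certificate $(E;1,1+h(E))$. If $h(E)$ is infinite, any finite value may be used in its place. Starting from $(\operatorname{cl}(i_1);0,0)$, glue these certificates in order to obtain
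$$\Big(\operatorname{cl}\{i_1,\dots,i_{k+1}\};\ k,\ k+\sum_{p\in[k]}h(\{i_p,i_{p+1}\})\Big).$$
The closure here contains the set $S$ of Proposition 2, and hence a tower of length $2$. Inequality (5) now yields (3). $\blacksquare$

## Appendix B: Proof of Theorem 3

Let $\ell\ge\beta_{\rm AF}$ be rational. It suffices to construct a valid code of rate at least $1/\ell$. Since every certificate has $a\ge0$, the number $\ell$ satisfies all inequalities (5).

The messages of $W_e$ form a tower over $E_e$, and those of $W_0$ form a tower in $\operatorname{cl}(T)$. The certificates $(E_e;1,1+h_e)$ and $([n];1,1)$ give $\ell\ge1+h_e$ and $\ell\ge\rho$.

Fix $s_0\in T$, and let $\mathcal U$ be the family of subsets of $V\setminus s_0$ that meet $T$. Consider two kinds of arcs:

- $(u,E_e)$ for $u\in E_e$, with cost $\ell-1-h_e$;
- $(s_0,\{s_0,v\})$ for $v\in V\setminus s_0$, with cost $1$.

Take any nonnegative weights under which each $U\in\mathcal U$ is entered with total weight at least $1$. Such weights exist, and they form a flow for any ordering of $T$ that starts at $s_0$. Rule (C3) gives a certificate $(\operatorname{cl}(T);a,b)$ in which $a\ell-b$ is the total cost. By (5), this cost is at least $\rho-1$.

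Linear programming duality now gives rational numbers $y_U\ge0$, $U\in\mathcal U$, with $\sum_Uy_U\ge\rho-1$. Moreover, for each arc, the sum of $y_U$ over the sets it enters is at most its cost. Put $c(v)=\sum_{U\ni v}y_U$. Then $c(s_0)=0$ and $c(v)\le1$.

Let $\tau$ be a common denominator of $\ell$ and the $y_U$. Over a field $\mathbb F$ of characteristic $2$, take independent vectors as follows: $\tau y_U$ vectors for each $U$, and $\tau$ further vectors $f_1,\dots,f_\tau$. For $v\in V$, let $L_v$ be spanned by the vectors of all $U\ni v$ together with $f_1,\dots,f_{\tau(1-c(v))}$. Then $\dim L_v=\tau$, and
$$\dim L_T=\tau\Big(1+\sum_Uy_U\Big)\ge\tau\rho.$$
If $u$ minimizes $c$ on $E_e$, then
$$\dim L_{E_e}=\tau\Big(1-c(u)+\sum_{U\cap E_e\ne\emptyset}y_U\Big)=\tau\Big(1+\sum_{U:\,(u,E_e)\text{ enters }U}y_U\Big)\le\tau(\ell-h_e).$$

Give the messages of $W_0$ independent $\tau$-dimensional subspaces of $L_T$. Give each message of $W_1,\dots,W_k$ its own $\tau$ new coordinates. The intersection and containment conditions of Lemma 3 hold, and every receiver has $\dim L_{A_i^c}\le\tau\ell$.

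For large enough $\mathbb F$, some linear map to $\mathbb F^{\tau\ell}$ is injective on all these finitely many receiver spaces. Applying it preserves the dimensions of the $L_j$ and both conditions. Lemma 3 gives rate at least $1/\ell$. $\blacksquare$

## Appendix C: Proof of Theorem 5

Theorem 4 gives the upper bounds on $1/R_{\min}$. If no message is prohibited, then $\sigma=0$ and uncoded transmission proves both parts. So assume that some message is prohibited.

Let $G_0\subseteq\Omega_{t_0}$ be the kernel of the given linear code, and let $F\subseteq\Omega_t$ be any admissible set. Replacing $F$ by a power leaves $\log|F|/t$ unchanged. We may therefore take $t$ to be an arbitrarily large multiple of $t_0$. Write $\Omega=\Omega_t$ and $G=G_0^{t/t_0}$, and fix a number of rounds $q$.

*Step 1: Packing translates of $F$.* We choose $c_1,\dots,c_N\in\Omega$ and an integer $\kappa\ge0$ so that each point lies in $c_\mu+F$ for at most $2^\kappa$ indices $\mu$.

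For part (a), take $\kappa=0$ and a maximal family of disjoint translates. Maximality implies that the sets $c_\mu+F+F$ cover $\Omega$. Hence $N\ge|\Omega|/|F|^2$.

For part (b), take $\kappa=\lceil\log(nt)\rceil$, $K=2^\kappa\ge9$ and $N=\lceil|\Omega|/|F|\rceil$. Choose the $c_\mu$ independently and uniformly. A given point is covered at least $K$ times with probability at most
$$\binom NK\Big(\frac{|F|}{|\Omega|}\Big)^K\le\frac{2^K}{K!}<2^{-K}\le\frac1{|\Omega|}.$$
By the union bound, a suitable choice exists.

In both cases, numbering the translates through each point gives an injection
$$\Psi:[N]\times F\to\Omega\times\mathbb F_2^\kappa$$
whose first component at $(\mu,\omega)$ is $c_\mu+\omega$.

*Step 2: Hidden bits.* This step is needed only for (b). In (a), the variables $X''$, $Y''$ and $D$ below are empty.

Let $\nu$ be the number of pairs $(i,j)$ with $j\in P_i$. Put $G_1=G_0^\nu$, with one factor for each pair. By slack, $G_1$ contains a nonzero vector $\xi_{ij}$ that is supported in factor $(i,j)$ and vanishes on the messages $A_i\cup j$. These vectors are linearly independent, so some linear functional $\chi$ on $\Omega_{\nu t_0}$ equals $1$ on all of them.

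Let $X''$ consist of $q\kappa$ message blocks from $\Omega_{\nu t_0}$, and let $Y''$ list their cosets modulo $G_1$. This is a valid code for $X''$. Apply $\chi$ to each block, and group the resulting bits as $D=(d_1,\dots,d_q)$ with $d_s\in\mathbb F_2^\kappa$.

Adding $\xi_{ij}$ to one block flips one bit of $D$ and leaves $(Y'',X''_{A_i\cup j})$ unchanged. Therefore, for each $j\in P_i$,

$$D\text{ is uniform and independent of }(Y'',X''_{A_i\cup j}). \tag{6}$$

*Step 3: The encoder.* The rest of the message tuple is $X'=(v,u_1,\dots,u_q)\in\Omega^n\times\Omega^q$.

Define a linear injection $\iota:\Omega\to\Omega^n$ by letting block $j$ of $\iota(z)$ agree with $z$ on message $j$ and vanish on the other messages. Every message is requested, so no nonzero vector of $G$ is supported on a single message. Thus $\iota(\Omega)\cap G^n=0$. Fix a complement $J$ of $\iota(\Omega)\oplus G^n$, and write uniquely
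$$v=\iota(z_0)+\gamma+r,\qquad z_0\in\Omega,\ \gamma\in G^n,\ r\in J.$$

In round $s=1,\dots,q$, check whether $(z_{s-1},d_s)=\Psi(\mu_s,\omega_s)$ for some $(\mu_s,\omega_s)$. If so, set $z_s=u_s+\omega_s$ and continue. Otherwise stop. Let $\theta$ be the number of successful rounds. The server sends $Y=(Y',Y'')$, where
$$Y'=\big(r,\ \theta,\ \mu_1,\dots,\mu_\theta,\ z_\theta,\ (d_s,\,u_s+G)_{s>\theta}\big).$$

*Step 4: Validity.* Fix a value of $Y'$. The pairs $(X',D)$ that produce it correspond bijectively to the tuples
$$\eta=(\gamma,\omega_1,\dots,\omega_\theta,u_{\theta+1},\dots,u_q)$$
with $\gamma\in G^n$, each $\omega_s\in F$, and each remaining $u_s$ in its announced coset. The correspondence is

$$
\begin{aligned}
&(z_{s-1},d_s)=\Psi(\mu_s,\omega_s),\qquad u_s=z_s+\omega_s\qquad(s\le\theta),\\
&v=\iota(z_0)+\gamma+r.
\end{aligned}\tag{7}
$$

Stopping places no further condition on $\eta$, because it depends only on $(z_\theta,d_{\theta+1})$, which is part of $Y'$. Since $(X',D)$ is uniform, $\eta$ is conditionally uniform on a product of admissible sets.

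We have $z_{s-1}=c_{\mu_s}+\omega_s$ for $s\le\theta$, and $z_\theta$ is fixed. So (7) expresses the message-$j$ part of $X'$ as an affine function of the message-$j$ part of $\eta$ alone. This function is invertible: one recovers the message-$j$ parts of $\omega_\theta,\dots,\omega_1,\gamma$ in that order. Hence, given $Y'$, the vector $X'$ is uniform on an admissible set.

Each receiver therefore decodes both parts of its requested messages. For $j\in P_i$, the vector $X'$ is independent of $X''$, and $Y'$ is a function of $(X',D)$. By (6), $(X',Y')$ is independent of $(Y'',X''_{A_i\cup j})$. Consequently,
$$H(X_j|Y,X_{A_i})=H(X_j'|Y',X'_{A_i})+H(X_j''|Y'',X''_{A_i})=H(X_j),$$
and the code is valid.

*Step 5: The rate.* By (7), every sequence $(\mu_1,\dots,\mu_q)\in[N]^q$ occurs in some codeword, so $M\ge N^q$. Each message has $(n+q)t+q\kappa\nu t_0$ bits. Letting $q\to\infty$ gives
$$\frac1{R_{\min}}\ge\frac{\log N}{t+\kappa\nu t_0}.$$

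In (a), the right side is at least $n-2\log|F|/t$. In (b), we have $\kappa=O(\log t)$, so along powers of $F$ it tends to $n-\log|F|/t$. Letting $\log|F|/t$ approach $\sigma$ proves both parts. $\blacksquare$
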